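# A Trichotomy for Learning Tuple Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

For confidence computation in probabilistic databases (PDBs), the dichotomy of Dalvi and Suciu tells us from the query alone whether the problem is tractable. In this paper, we establish such a classification for the inverse problem, in which query answers are labeled with probabilities and the probabilities of base tuples have to be learned. It covers every self-join-free conjunctive query, with any choice of which relations are deterministic, known, learned, or partly learned. A syntactic test assigns each query to one of three classes. In the first, both the mean squared error and the maximum error can be minimized up to an additive $\epsilon$, in randomized time polynomial in the data and in $1/\epsilon$. In the second, this is possible for the maximum error, but NP-hard for the mean squared error. In the third, it is NP-hard to get below a fixed constant error, even when all labels can be met exactly. The boundary is incomparable with the one for inference: some safe queries are hard to learn, and some #P-hard queries are easy to learn.

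## 1 Introduction

A PDB is only as useful as the probabilities stored in it. These are often unavailable, whereas users and applications can judge the answers to a query. Dylla and Theobald [6] therefore studied how to learn tuple probabilities from labeled answers. They showed that finding an exact fit is NP-hard when arbitrary lineage formulas are part of the input, and they minimized the mean squared error by gradient descent, without a guarantee of global optimality. They left open which subclasses of the problem are tractable.

**Problem Setting.** We answer this question for self-join-free conjunctive queries. The query is fixed, and the input consists of the database and the labels. We ask for tuple probabilities whose error is within $\epsilon$ of the best possible.

**Related Techniques.** For inference, the corresponding question was settled by Dalvi and Suciu, first for the same class of queries [4] and later for unions of conjunctive queries [5]. Their criterion concerns the lineage of a single answer. Learning is instead governed by the way in which different answers share unknown tuples.

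**Example 1.** Suppose that sources report facts, and that we want to learn how reliable each source is from labels on the answers of

$$\mathit{Fact}(X)\leftarrow \mathit{Reports}(X,Z)\land \mathit{Reliable}(Z).$$

Inference is easy for this rule. Learning depends on what we know about *Reports*.

- If its probabilities are learned as well, every fact can be fitted separately.
- If it is deterministic, the labels become linear equations in the quantities $-\ln(1-p(t))$. Consistent labels are then easy to fit, but the least-squares fit of inconsistent labels is NP-hard to approximate.
- If its tuples carry known confidences, even consistent labels are NP-hard to fit approximately. ⋄

**Contributions.** We prove that these are the only three behaviors.

- In Section 4, we define the three classes of rules and state the trichotomy (Theorem 1).
- In Section 5, we prove the lower bounds. They hold for a constant additive error and for lineage formulas of constant size.
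- In Section 6, we give learning algorithms with global guarantees for all remaining cases.
- In Section 7, we derive simple forms of the criterion and treat negation. We also show that exact learning is complete for the existential theory of the reals, already for the rule of Example 1.

## 2 Related Work

**Learning from Query Answers.** Least-squares learning of tuple probabilities goes back to Gutmann et al. [8], and we use the formulation of [6]. Meneghetti, Kennedy and Gatterbauer [11] learn from query answers by Bayesian updates and expectation maximization. To our knowledge, no earlier work classifies queries by the complexity of finding a globally near-optimal fit.

**Deletion Propagation.** The closest classifications concern a deterministic problem: deleting base tuples so that given answers disappear. Kimelfeld, Vondrák and Williams [9] prove a dichotomy based on *head domination*, and Kimelfeld, Vondrák and Woodruff [10] prove a trichotomy for deleting several answers. We borrow their decomposition of a query along existential variables. Head domination reappears as a special case of our criterion in Section 7.1.

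**Continuous Optimization.** Gillis and Glineur [7] show that weighted rank-one matrix approximation is NP-hard to inverse-polynomial accuracy. Proposition 1 adapts their idea of placing large weights on zero entries. That addition together with a curved constraint causes hardness is known for exact problems over the reals [1, 12]. Linearizing products and noisy-or gates by logarithms is standard.

## 3 Probabilistic Databases

**Data Model.** A tuple-independent PDB [13] consists of a finite set $\mathcal T$ of tuples and a map $p:\mathcal T\to[0,1]$. A random world contains each tuple $t$ independently with probability $p(t)$.

**Rules.** A *rule* has the form $Q(\bar X)\leftarrow A_1\land\dots\land A_m$, where the atoms $A_i$ use distinct relations and every variable of $\bar X$ occurs in the body. The variables in $\bar X$ are *head variables*, and all others are *existential*. We assume that no atom contains a constant or a repeated variable, since selections remove both. For an atom or a set of atoms $G$, we write $\mathrm{hv}(G)$ for the set of head variables occurring in $G$.

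**Lineage and Marginals.** A *derivation* of an answer $\bar a$ is an assignment to the existential variables that, together with $\bar a$, maps every atom to a tuple of $\mathcal T$. The *lineage* of $\bar a$ is the disjunction, over its derivations, of the conjunctions of their tuples. We denote its probability by $P(\bar a)$.

**Components.** Connect two atoms if they share an existential variable. The connected components of this graph are the *components* of $Q$. They use disjoint relations, so

$$P(\bar a)=\prod_{F\text{ component}}u_F(\bar a),\tag{1}$$

where $u_F(\bar a)$ is the probability that $F$ holds at $\bar a$. This factor depends only on the values of $\bar a$ on $\mathrm{hv}(F)$.

## 4 Learning Problem

Every relation of a rule has one of four *modes*, which we regard as part of the rule.

- *Deterministic* (d): all its tuples have probability 1.
- *Known* (k): all its probabilities are given.
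- *Learned* (l): all its probabilities are unknown.
- *Mixed* (m): the input specifies which of its probabilities are unknown.

An atom is *uncertain* if it is not deterministic, and *adjustable* if it is learned or mixed. The definition in [6] corresponds to all relations being mixed, while the examples and experiments there use the other three modes.

**Definition 1.** An *instance* for $Q$ consists of a database that respects the modes and a nonempty multiset $\mathcal L$ of labels $(\bar a,l)$ with $l\in[0,1]$. All given numbers are rational. For a choice $p$ of the unknown probabilities, let

$$\mathit{MSE}(p)=\frac1{|\mathcal L|}\sum_{(\bar a,l)\in\mathcal L}(P(\bar a)-l)^2,\qquad \mathit{MAX}(p)=\max_{(\bar a,l)\in\mathcal L}|P(\bar a)-l|.$$

The instance is *consistent* if some $p$ has error 0. An objective is *approximable* for $Q$ if a randomized algorithm, running in time polynomial in the instance size and $1/\epsilon$, finds with probability at least $3/4$ a choice $p$ whose value exceeds the minimum by at most $\epsilon$.

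Dylla and Theobald ask for an objective that applies to all instances, is computable in polynomial time whenever the marginals are, and is unaffected by repeating an equivalent label. Neither of their objectives has all three properties. $\mathit{MAX}$ does, although it is not differentiable.

**Definition 2.** A set $G$ of atoms is *free* if some learned atom $A\in G$ has $\mathrm{hv}(A)=\mathrm{hv}(G)$. It is *simple* if it is free or if every adjustable atom $A\in G$ has $\mathrm{hv}(A)=\mathrm{hv}(G)$.

Thus a simple set with a learned atom is free. A simple set with an adjustable atom has one that contains all of $\mathrm{hv}(G)$.

**Definition 3.** For each inclusion-maximal set among the sets $\mathrm{hv}(F)$ of free components $F$, choose one free component with that set and call it an *absorber*. Any other component $F$ is *absorbed* if $\mathrm{hv}(F)\subseteq\mathrm{hv}(F')$ for an absorber $F'$. A component is *essential* if it has an adjustable atom and is not absorbed.

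For an essential component $C$, let $\mathrm{sep}(C)$ be the set of existential variables that occur in all its uncertain atoms. Its *core* consists of its uncertain atoms and all atoms reachable from them through shared existential variables outside $\mathrm{sep}(C)$.

**Definition 4.** A rule is *nested* if all essential components $F$ are simple and their sets $\mathrm{hv}(F)$ form a chain under inclusion. It is *tame* if one of the following holds.

- (a) All essential components are simple.
- (b) Exactly one essential component $C$ is not simple, and its core is simple. Every other essential component $F$ satisfies $\mathrm{hv}(F)\supseteq\mathrm{hv}(C)$ or $\mathrm{hv}(F)\subseteq\mathrm{hv}(\mathrm{core}(C))$, and the sets $\mathrm{hv}(F)$ of the second kind form a chain.

A rule that is not tame is *wild*.

These properties do not depend on the choice of absorbers, and they can be tested in time polynomial in the size of the rule.

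**Theorem 1.** *Let $Q$ be a rule with arbitrary modes.*

1. *If $Q$ is nested, then both $\mathit{MSE}$ and $\mathit{MAX}$ are approximable.*
2. *If $Q$ is tame but not nested, then $\mathit{MAX}$ is approximable. For some $\epsilon>0$, however, it is NP-hard to approximate the minimum of $\mathit{MSE}$ within $\epsilon$.*
3. *If $Q$ is wild, then for some $\epsilon>0$ it is NP-hard to distinguish consistent instances from instances with $\mathit{MSE}(p)\ge\epsilon$ for all $p$.*

The theorem follows from Propositions 1–3 below. Note that $\mathit{MSE}\le\mathit{MAX}^2$, and that the hard instances have constant-size lineage, so that their errors are easy to evaluate. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, $\mathit{MSE}$ is approximable exactly for the nested rules, and $\mathit{MAX}$ exactly for the tame rules.

**Example 2.** In the following table, superscripts denote modes.

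| Rule | Case of Theorem 1 |
|---|---|
| $Q(X)\leftarrow R^k(Z)\land S^l(X,Z,V)\land T^k(V)$ | 1 |
| $Q(X,Y)\leftarrow R^l(X,Z)\land S^l(Y,Z)\land T^l(X,Y)$ | 1 |
| $Q(X,Y)\leftarrow R^l(X)\land S^l(Y)$ | 2 |
| $Q(X)\leftarrow D^d(X,Z)\land R^l(Z)$ | 2 |
| $Q(X,Y)\leftarrow D^d(X,Y,Z)\land R^l(X,Z)\land S^l(X)$ | 2 |
| $Q(X,Y)\leftarrow D^d(X,Y,Z)\land R^l(X,Z)\land S^l(Y)$ | 3 |
| $Q(X)\leftarrow K^k(X,Z)\land R^l(Z)$ | 3 |
| $Q(X,Y)\leftarrow R^l(X,Z)\land S^l(Y,Z)$ | 3 |

Exact inference is #P-hard for the first rule and takes polynomial time for all others [4]. The *WonPrize* rule from the running example of [6] is wild: it has a single component, which equals its core and is not simple. ⋄

The lower bounds use one structural fact repeatedly.

**Lemma 1.** *Let $F$ be an essential component such that no non-simple essential component has a strictly larger set of head variables. Then no learned atom $A$ of $Q$ has $\mathrm{hv}(A)\supsetneq\mathrm{hv}(F)$. If $F$ is not simple, equality is impossible as well.*

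*Proof.* Suppose that such an atom $A$ lies in a component $F'$. If $F'$ is free, then $\mathrm{hv}(F)$ is contained in the set of an absorber. Moreover, $F$ is not itself an absorber, since the containment is strict or $F$ is not free. So $F$ is absorbed, a contradiction.

If $F'$ is not free, then it is not simple, and $\mathrm{hv}(F')\supsetneq\mathrm{hv}(A)\supseteq\mathrm{hv}(F)$. By assumption $F'$ is not essential. So it is absorbed, and then $F$ is absorbed too. ∎

## 5 Hardness of the Learning Problem

In this section, constants may depend on $Q$. Real variables are written in lower case and range over $[0,1]$. For a set $S$ of them, let $\mathrm{OR}(S)=1-\prod_{x\in S}(1-x)$.

We use two consequences of the PCP theorem. There is a constant $\gamma_0>0$ for which both of the following are NP-hard:

- distinguishing satisfiable 3CNF formulas from those in which every assignment falsifies at least a $\gamma_0$ fraction of the clauses [3];
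- approximating the size of a minimum vertex cover of an $n$-vertex cubic graph within $\gamma_0n$ [2, 3].

### 5.1 From Equations to Gaps

We view a label as an equation in the unknown probabilities. A construction is *bounded* if, up to renaming variables, its equations come from a fixed finite list. For labels, this holds when each lineage has $O(1)$ tuples and all numbers come from a fixed finite set.

**Definition 5.** A *local reduction* maps a 3CNF formula in polynomial time to a bounded system of equations, with one group of $O(1)$ equations per clause. An equation may be repeated in several groups. The reduction assigns to each propositional variable $i$ a continuous function $\tau_i$ of $O(1)$ real variables, again from a finite list. We require:

- (L1) If the formula is satisfiable, then the system has a solution.
- (L2) Whenever the equations of a group hold, its clause contains a positive literal $i$ with $\tau_i>0$ or a negative literal $\neg i$ with $\tau_i<0$.

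**Lemma 2.** *If there is a local reduction to instances for $Q$, then the conclusion of Theorem 1(3) holds for $Q$.*

*Proof.* Fix a clause, and consider the points at which $\tau_i\le0$ for all its positive literals and $\tau_i\ge0$ for all its negative literals. This set is compact, and by (L2) the sum of the squared errors of the group is positive on it. Up to renaming, only finitely many situations occur, so this sum is at least a constant $\eta>0$.

Given $p$, declare $i$ true if $\tau_i>0$. Every falsified clause then contributes at least $\eta$. If a $\gamma_0$ fraction is falsified and groups have at most $K$ labels, then $\mathit{MSE}(p)\ge\gamma_0\eta/K$. Satisfiable formulas give consistent instances by (L1). ∎

The next lemma lets us build almost arbitrary inequalities from disjunctions.

**Lemma 3.**

(a) *Let $I\subset[0,\infty)$ be a compact interval and $0<\kappa\le1/\max I$. The constant 1 and the functions $\ln(1-kt)$, for rational $k\in(0,\kappa)$, span a dense subspace of $C(I)$. If $0\notin I$, the constant can be omitted.*

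(b) *Let $\rho_1,\dots,\rho_r$ and $\sigma_1,\dots,\sigma_s$ be positive, with $r\geq1$. There is a nonnegative $r\times(s+1)$ matrix with row sums $\rho_i$ and first $s$ column sums $\sigma_j$ if and only if $\sum\rho_i\ge\sum\sigma_j$. If the inequality is strict, the entries can be chosen positive.*

*Proof.* (a) Let a signed measure $\mu$ on $I$ annihilate the given functions. The function

$$k\mapsto\int\ln(1-kt)\,d\mu=-\sum_{n\ge1}\frac{k^n}{n}\int t^n\,d\mu$$

is analytic for $|k|<\kappa$ and vanishes at the rationals in $(0,\kappa)$. So $\mu$ annihilates $t,t^2,\dots$. By Stone–Weierstrass, these powers span a dense subspace together with the constant, and without it if $0\notin I$. Thus $\mu=0$, and Hahn–Banach gives the claim.

(b) Necessity is clear. For sufficiency, put $\sigma_{s+1}=\sum\rho_i-\sum\sigma_j$ and take the entries $\rho_i\sigma_j/(\rho_1+\dots+\rho_r)$. ∎

A *weighted equation* has the form $1-\prod_{x\in S}(1-k_xx)=l$, where the rational weights $k_x\in(0,1]$ may differ from equation to equation.

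**Lemma 4.** *There is a local reduction to weighted equations with weights at most $1/2$. For some rational constant $\gamma>0$, the solution in (L1) can be chosen with all values at least $\gamma$.*

*Proof.* Introduce a real variable $t_i$ for each propositional variable, and let $\tau_i=t_i-1/2$. For rational $k\in[0,1/2)$, put $\sigma_k(t)=\ln(2(1-kt))\in(0,\ln2]$. The weighted equation $1-(1-kt_i)\prod_{x\in S}(1-x/2)=1/2$ is equivalent to

$$\sum_{x\in S}-\ln(1-x/2)=\sigma_k(t_i).\tag{2}$$

Choose a continuous $f$ with $f=-1$ on $[0,1/2]$ and $f(3/4)=3$. For a clause, add up $f(t_i)$ over its positive literals and $f(1-t_i)$ over its negative literals. The sum is $-3$ if the conclusion of (L2) fails. It is at least 1 if the $t_i$ encode a satisfying assignment, with $3/4$ for true and $1/4$ for false.

By Lemma 3(a), we can approximate $f(t)$ and $f(1-t)$ within $1/4$ by fixed rational combinations of the $\sigma_k$. After clearing denominators, we obtain an integer combination $\Phi$ of values $\sigma_k(t_i)$ that is negative in the first situation and positive in the second.

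Write $\Phi$ as a sum of $r$ such values minus a sum of $s$ such values. Arrange new variables in an $r\times(s+1)$ matrix. Impose Equation (2) on each row with the corresponding added value, and on each of the first $s$ columns with the corresponding subtracted value. These equations form the group of the clause.

By Lemma 3(b), they imply $\Phi\ge0$, which gives (L2). If $\Phi>0$, the same lemma provides entries in $(0,\ln2]$, and each of these equals $-\ln(1-x/2)$ for some $x\in(0,1]$. This gives (L1). Only finitely many values occur in these solutions, so $\gamma$ exists. ∎

### 5.2 Blocks and Pins

To express equations by a given rule, we have to switch off the atoms we do not need. For a learned atom we cannot do this by storing the probability 1. We enforce that value by additional labels.

**Blocks.** We start from a set of *primary answers*. For each component we choose named sets of primary answers, called *blocks*. For each block $z$ and each member $\bar a$, we substitute $\bar a$ for the head variables and $z$ for all existential variables of the component, and insert the resulting tuples. By connectivity, a derivation of a component uses only one block name.

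A component is *plain* unless we declare it *split*. A plain component has a single block containing all answers, so each answer has exactly one derivation in it. A split component will always have at least two atoms, and hence an existential variable in each atom.

**Marks.** We then *mark* some uncertain tuples. Unless stated otherwise, a tuple is unknown if it belongs to a learned relation or is a marked tuple of a mixed relation. All other tuples have probability 1.

**Pins.** Let $\bar a$ be a primary answer, and let $t$ be an unmarked tuple of a learned atom $A$ in its lineage. We add a *pin* of $\bar a$: an answer, labeled 1, that agrees with $\bar a$ on $\mathrm{hv}(A)$ and has a fresh value on all other head variables. The pin joins the block of $t$ and the block of every plain component. In each remaining split component, it forms a new block of its own. The new tuples are unmarked and receive no pins.

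We require three conditions.

- (B1) A primary answer has derivations only in blocks that contain it.
- (B2) No learned atom contains all head variables of a split component.
- (B3) Suppose the lineage of a primary answer contains an unmarked tuple of a learned atom $A$ and a marked tuple of an atom $B$. If $B$ lies in the component of $A$ or in a plain component, then $\mathrm{hv}(B)\not\subseteq\mathrm{hv}(A)$.

**Lemma 5.** *Suppose (B1)–(B3) hold before the pins are added. Then the pins do not change the lineage of any primary answer. The lineage of the pin for $t$ is a conjunction of unmarked tuples that includes $t$.*

*Proof.* When a pin joins an existing block, its tuple for an atom $B$ is the tuple of $\bar a$ if $\mathrm{hv}(B)\subseteq\mathrm{hv}(A)$. By (B3), that tuple is unmarked. Otherwise the tuple contains the fresh value, so it is new and no other answer can use it.

By (B2), the fresh value occurs on a head variable of each split component. Hence the pin has derivations only in its own blocks, and its new blocks derive no other answer. ∎

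Consequently, if the pins of $\bar a$ hold, then $P(\bar a)$ can be computed with all unmarked tuples set to true. Conversely, giving all unmarked tuples probability 1 satisfies all pins, whatever the marked probabilities are.

We represent a real variable by the product of the probabilities of $O(1)$ marked tuples, at least one of them unknown. Distinct variables use disjoint sets of tuples. An equation is represented by a labeled primary answer together with its pins. Representing all equations of a local reduction in this way again yields a local reduction.

### 5.3 Rules That Are Not Nested

**Lemma 6.** *Suppose $Q$ is not nested. Then the following holds for $\pi(s)=s$ or for $\pi(s)=1-s$. Given a set of pairs $(i,j)$, a bounded polynomial-time construction yields answers $e_{ij}$, each with $O(1)$ pins, and quantities $a_i,b_j$ such that:*

1. *if the pins of $e_{ij}$ hold, then $P(e_{ij})=\pi(a_ib_j)$;*
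2. *all values $a_i,b_j\in[0,1]$ can be attained simultaneously while all pins hold.*

*Each $a_i$ and $b_j$ is $\pi$ applied to a product of $O(1)$ tuple probabilities.*

*Proof.* Suppose first that some essential component is not simple. Choose such a component $C$ with $\mathrm{hv}(C)$ maximal, and choose an *anchor* $A_0\in C$ as follows. If $C$ has learned atoms, take one with $\mathrm{hv}(A_0)$ maximal among them. Otherwise take an adjustable atom with $\mathrm{hv}(A_0)$ minimal. As $C$ is not simple, there is a variable $Y\in\mathrm{hv}(C)\setminus\mathrm{hv}(A_0)$.

We can now represent arbitrary terms $\mathrm{OR}(S)$. The primary answer of a term has the name of that term on $Y$ and 0 elsewhere. Split $C$ into one block per real variable $x$, containing the answers of the terms that use $x$. Mark the tuples of those adjustable atoms of $C$ whose set of head variables is $\mathrm{hv}(A_0)$. Each such atom has one tuple in block $x$, and these tuples represent $x$.

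Condition (B1) holds because $Y$ identifies the answer. Condition (B2) is Lemma 1, and (B3) follows from the choice of $A_0$. Taking the terms $\mathrm{OR}(\{x_i,x'_j\})$, with $a_i=1-x_i$ and $b_j=1-x'_j$, proves the claim for $\pi(s)=1-s$.

Now suppose that all essential components are simple. Two of them have incomparable sets $H_1,H_2$ of head variables, and each set equals $\mathrm{hv}(B)$ for an adjustable atom $B$. Keep all components plain. Let $e_{ij}$ have the value $i$ on $H_1\setminus H_2$, the value $j$ on $H_2\setminus H_1$, and 0 elsewhere. Mark the tuples of all adjustable atoms whose set of head variables is $H_1$ or $H_2$. They represent $a_i$ and $b_j$, respectively. Lemma 1 gives (B3), and the claim holds for $\pi(s)=s$. ∎

**Proposition 1.** *If $Q$ is not nested, then for some $\epsilon>0$ it is NP-hard to approximate the minimum of $\mathit{MSE}$ within $\epsilon$.*

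*Proof.* Take a cubic graph with $n$ vertices and minimum vertex cover size $\nu$. Apply Lemma 6 to the pairs $(i,i)$ for the vertices and $(i,j)$, $i<j$, for the edges. Let $\delta=\gamma_0/8$. By compactness and boundedness, there is a constant $\eta>0$ such that $|P(e_{ij})-\pi(a_ib_j)|<\delta^2/2$ whenever the squared errors of the pins of $e_{ij}$ sum to less than $\eta$.

Fix an integer $W\ge\max(1/\eta,4/\delta^4)$. Use the label $(e_{ii},\pi(1))$ once per vertex, the label $(e_{ij},\pi(0))$ $W$ times per edge, and every pin $W$ times. Let $E$ be the minimum total squared error. Setting $a_i=b_i=0$ on a minimum cover and $a_i=b_i=1$ elsewhere shows $E\le\nu$.

Conversely, take any $p$ and let $I=\{i:a_ib_i\ge\delta\}$.

- For a vertex $i\notin I$, either its pins cost at least 1 or its label costs at least $(1-2\delta)^2$.
- For an edge inside $I$, we have $a_ib_j\ge\delta^2$. Either its pins cost at least 1 or its labels cost at least $W\delta^4/4\ge1$.

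The vertices outside $I$, together with one endpoint of each edge inside $I$, form a cover. So $E\ge(1-2\delta)^2\nu\ge\nu-\gamma_0n/2$. Since $|\mathcal L|=O(n)$, approximating $E/|\mathcal L|$ within a small enough constant approximates $\nu$ within $\gamma_0n$. ∎

### 5.4 Wild Rules

**Proposition 2.** *Every wild rule admits a local reduction, and hence satisfies Theorem 1(3).*

*Proof.* Choose a non-simple essential component $C$ with $\mathrm{hv}(C)$ maximal. By Lemma 1,

$$\text{no learned atom of }Q\text{ contains all of }\mathrm{hv}(C).\tag{3}$$

We always split $C$, and (3) gives (B2) for it. Let $h=\mathrm{hv}(\mathrm{core}(C))$, and let $U\subseteq h$ be the set of head variables in the uncertain atoms of $C$. There are five cases. In the first four, we represent the equations of Lemma 4.

**Case 1: $U\ne h$.** Take $Y\in h\setminus U$. By the definition of the core, there are existential variables $V_1,\dots,V_r$ of $C$ outside $\mathrm{sep}(C)$ such that $V_1$ shares an atom with $Y$, consecutive variables share an atom, and $V_r$ occurs in an uncertain atom. Choose $r$ minimal, so that no earlier $V_j$ occurs in an uncertain atom. Since $V_r\notin\mathrm{sep}(C)$, some uncertain atom of $C$ omits $V_r$.

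For a set $E$ of pairs $(i,v)$, we represent the term

$$1-\prod_i\bigl(1-a_i\cdot\mathrm{OR}\{b_{iv}:(i,v)\in E\}\bigr).\tag{4}$$

Its primary answer has the name of the term on $Y$ and 0 elsewhere. In this case only, we fill $C$ differently. For each $(i,v)\in E$, we substitute $(i,v)$ for $V_1,\dots,V_r$ and $i$ for the other existential variables. We mark all resulting uncertain tuples. Pins therefore meet $C$ only in their own new blocks, and the proof of Lemma 5 applies unchanged.

In a derivation of this answer, the atom containing $Y$ and $V_1$ forces $V_1=(i,v)\in E$. The path then determines $V_2,\dots,V_r$, and connectivity determines the remaining variables. No uncertain atom of $C$ contains $Y$. So the uncertain atoms with $V_r$ represent $b_{iv}$, those without $V_r$ represent $a_i$, and we obtain (4).

If no adjustable atom contains $V_r$, then the $a_i$ are variables and the $b_{iv}$ are known numbers of our choice. Using one new $v$ per occurrence of $a_i$ gives all weighted equations.

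Otherwise the $b_{iv}$ are variables, and we fix $a_i=1/2$. If no adjustable atom contributes to $a_i$, we store this value. If one does, we impose

$$a_ib=a_ib'=a_i\,\mathrm{OR}\{b,b'\}=\tfrac12$$

with two new inputs $b,b'$ for $i$. These equations give $1-1/(4a_i)=1/2$, and they are solved by $a_i=1/2$ and $b=b'=1$. We repeat them in every group that uses $i$.

Let $b_{i0}$ stand for the $i$-th variable $x$ of the weighted system. For an occurrence of $x$ with weight $k\le1/2$, fix a new input $b''=(1-2k)/(1-k)$ by an equation on $a_ib''$. Then

$$1-a_i\,\mathrm{OR}\{x,b''\}=\frac{1-kx}{2(1-k)}.$$

A weighted equation with right-hand side $l$ thus becomes an equation for a term (4), with right-hand side $1-(1-l)\prod_x\frac1{2(1-k_x)}\in[0,1]$.

**Case 2: $U=h$ and the core is not simple.** The anchor $A_0$ from Lemma 6 then satisfies $\mathrm{hv}(A_0)\ne U$. Use the first construction of that lemma with $Y\in U\setminus\mathrm{hv}(A_0)$. It remains to insert a prescribed factor $k$ into the derivation of an answer $e$ in a block $x$. The tuples of this derivation whose atoms contain $Y$ are specific to the pair $(e,x)$.

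If no learned atom of $C$ contains $Y$, take an uncertain atom of $C$ that does. Mark its tuple and give it the known probability $k$. This preserves (B3).

Otherwise, choose a learned atom $B\in C$ containing $Y$ with $\mathrm{hv}(B)$ maximal. Both $\mathrm{hv}(A_0)$ and $\mathrm{hv}(B)$ are maximal among the learned atoms of $C$, so they are incomparable. In the derivation, mark also the tuples of the learned atoms of $C$ whose set of head variables is $\mathrm{hv}(B)$. Add to block $x$ a further primary answer, labeled $k$, that agrees with $e$ on $\mathrm{hv}(B)$ and has a fresh value elsewhere. Leave its new tuples unmarked.

By (3), this answer has a single derivation, and its new tuples serve no other answer. Its marked tuples are exactly those just marked, so its label forces their product to be $k$. The maximality of $\mathrm{hv}(A_0)$ and $\mathrm{hv}(B)$ gives (B3) for both kinds of primary answers.

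**Pools.** From now on the core is simple. Since $C$ is not simple, $h\subsetneq\mathrm{hv}(C)$. Let $Y\in\mathrm{hv}(C)\setminus h$. Suppose that the primary answers are pairwise distinct on $h\cup\{Y\}$. Suppose also that each has a nonempty set $S$ of real variables, and that answers sharing a variable agree on $h$.

Split $C$ into one block per variable, containing the answers that use it, and mark all uncertain tuples. Each block has one tuple per uncertain atom. An answer derived in a block agrees with all its members on $h$ and with some member on $Y$, so it is that member. Hence (B1) holds for $C$, and $C$ contributes the factor $\mathrm{OR}(S)$. We call this the *pool construction*.

In Cases 3 and 4 we use it for *scaled equations* $f\cdot\mathrm{OR}(S)=l$. Here the variables are divided into *scalars* $f$ and disjoint *pools*. Each $S$ lies within one pool, and no two equations have both the same scalar and the same pool.

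Scaled equations can express the system of Lemma 4. Put all its variables into one pool. For each occurrence of $x$ with weight $k$, add a variable $x'$ to that pool, new scalars $f,f'$, a new pool $\{c\}$, and the equations

$$fx=\gamma,\qquad fc=\gamma,\qquad f'c=\gamma,\qquad f'x'=k\gamma.$$

They force $x'=kx$, and they are solvable whenever $x\ge\gamma$. A weighted equation now becomes $f''\cdot\mathrm{OR}\{x':x\in S\}=l$. The new scalar $f''$ is forced to 1 by $f''c'=1$, with another new pool $\{c'\}$.

**Case 3: some adjustable atom $B\notin C$ has $\mathrm{hv}(B)\not\subseteq h$ and $\mathrm{hv}(B)\not\supseteq\mathrm{hv}(C)$.** Choose such an atom with $H=\mathrm{hv}(B)$ maximal, and choose $Y$ outside $H$ if possible. The answer for the equation with scalar $f$ and pool $d$ has the name $f$ on $H\setminus h$, the name $d$ on $h\setminus H$, the value 0 on $H\cap h$, and $(f,d)$ elsewhere.

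If $Y\notin H$, then $Y$ identifies the answer. Otherwise $\mathrm{hv}(C)\subseteq H\cup h$, so $h\setminus H$ is nonempty, and $h\cup\{Y\}$ identifies the answer. Thus the pool construction applies.

Keep the other components plain. Mark in them the tuples of the adjustable atoms whose set of head variables is $H$. These tuples represent the scalars. By (3) and the maximality of $H$, no learned atom outside $C$ has a strictly larger set of head variables. This gives (B3).

If Case 3 does not apply, every adjustable atom $B\notin C$ is either *low*, meaning $\mathrm{hv}(B)\subseteq h$, or *high*, meaning $\mathrm{hv}(B)\supseteq\mathrm{hv}(C)$. By (3), all learned atoms of $Q$ then have their head variables in $h$.

**Case 4: Case 3 does not apply, and a component $F\ne C$ has both a low adjustable atom and a head variable outside $h$.** Then $F$ has at least two atoms. The answer for $(f,d)$ has 0 on $h$ and $(f,d)$ elsewhere. Apply the pool construction to $C$.

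Split $F$ into one block per scalar, containing the answers that use it, and mark the tuples of its low adjustable atoms. There is one such tuple per atom and block, and they represent the scalars. The head variable of $F$ outside $h$ gives (B1) and (B2) for $F$. Unmarked tuples of learned atoms occur only in plain components, which have no marked tuples. So (B3) holds.

**Case 5: none of the above applies.** Let $Q'$ be the rule formed by the components $F$ with $\mathrm{hv}(F)\subseteq h$, with the head variables that occur in them. It contains all learned atoms outside $C$, and hence all free components. So a component of $Q'$ is essential in $Q'$ exactly if it is essential in $Q$.

An essential component $F\ne C$ outside $Q'$ has only high adjustable atoms, so $\mathrm{hv}(F)\supseteq\mathrm{hv}(C)$. It is simple: by definition if equality holds, and by the maximality of $C$ otherwise. If $Q'$ were empty or nested, $Q$ would therefore be tame. Hence Lemma 6 applies to $Q'$.

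Take the database of that lemma, and let $g$ be the probability of one of its answers under $Q'$. We can impose equations $g\cdot\mathrm{OR}(S)=l$, provided different answers of $Q'$ use disjoint sets of variables. To do so, extend the answer by the name of the equation on $Y$ and by 0 elsewhere, and apply the pool construction to $C$. The components outside $C$ and $Q'$ have no learned atoms, so we make them plain with probability 1. A pin of $Q'$ is enforced by $gx=1$ with a new variable $x$.

Put $\ell_{ij}=-\log_2(a_ib_j)$. For every nonempty $J\subseteq\{1,\dots,6\}$, we construct a *test* of constant size. It is solvable if $\ell_{ij}\in J$, and it forces $\ell_{ij}$ to have distance less than $1/4$ from $J$.

The test enforces the pins of $e_{ij}$, so that this answer has probability $g=\pi(a_ib_j)$. It also contains $gx=1/64$ with a new variable $x$, which forces $g\ge1/64$. For rational $k\in(0,1/64)$, the equation $g\cdot\mathrm{OR}(S)=k$ is then equivalent to

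$$\sum_{x\in S}-\ln(1-x)=-\ln(1-k/g).$$

The values of $g$ to be accepted form a finite subset of $[1/64,1]$, and those to be rejected form a disjoint closed subset. By Lemma 3(a) with $t=1/g$, some integer combination of the functions $-\ln(1-k/g)$ is positive on the first set and negative on the second. Row and column equations on a new matrix of variables, as in Lemma 4, complete the test.

Finally, index the propositional variables and the clauses by positive integers. Let clause $c$ have literals on the variables $i_0,i_1,i_2$. Put $\varphi_s=1$ if literal $s$ is positive and $\varphi_s=0$ otherwise. The group of $c$ consists of the following tests, for $s=0,1,2$:

$$\ell_{00}\in\{1\},\quad \ell_{0c}\in\{1,3,5\},\quad \ell_{i_s0}\in\{1,2\},\quad \ell_{i_sc}\in\{1,\dots,6\}\setminus\{2s+1+\varphi_s\}.$$

For (L1), take $a_0=1$ and $b_0=1/2$. Take $a_i=1$ for true and $a_i=1/2$ for false variables, and $b_c=2^{-(2s+1)}$ for a satisfied literal $s$ of $c$.

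For (L2), let $\tau_i=a_i-a_0/\sqrt2$. Suppose the tests of $c$ hold, and let $n_{ij}$ be the integer nearest to $\ell_{ij}$. Write $n_{0c}=2s+1$ and $i=i_s$. We have $\ell_{ic}+\ell_{00}=\ell_{i0}+\ell_{0c}$, and the four rounding errors total less than 1. Thus $n_{ic}=n_{i0}+2s$, and the last test gives $n_{i0}\ne1+\varphi_s$. Hence $\log_2(a_0/a_i)=\ell_{i0}-\ell_{00}$ is below $1/2$ if the literal is positive and above $1/2$ if it is negative. This is (L2). ∎

## 6 Learning Algorithm

The algorithm replaces the unknown tuple probabilities by parameters that range independently over intervals. It optimizes these parameters and then translates them back.

**Lemma 7.** *Let $G$ be a simple set of atoms, and let $\bar Z$ be a set of existential variables that occur in all its uncertain atoms. For each value $\bar b$ of $\mathrm{hv}(G)\cup\bar Z$, let $u(\bar b)$ be the probability that $G$ holds at $\bar b$, with its other variables quantified existentially.*

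*The attainable vectors $u$ form a product of intervals $[\mathit{lo}(\bar b),\mathit{hi}(\bar b)]$, with $\mathit{lo}=0$ if $G$ is free. In randomized time polynomial in the instance size and $1/\delta$, we can estimate the endpoints within $\delta$ and realize any vector from the estimated intervals within $O(\delta)$ in each coordinate.*

*Proof.* Let $\mathit{lo}$ and $\mathit{hi}$ be the values obtained by setting all unknown probabilities to 0 and to 1. By monotonicity, every attainable vector lies between them.

Call an adjustable atom of $G$ *private* if it contains all of $\mathrm{hv}(G)$. Each of its tuples is relevant to only one $\bar b$. Give the unknown private tuples of $\bar b$ a common probability $s_{\bar b}$, and set all other unknown probabilities to 1. Then $u(\bar b)=f_{\bar b}(s_{\bar b})$ for a $|\mathcal T|$-Lipschitz function with $f_{\bar b}(1)=\mathit{hi}(\bar b)$.

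If $G$ is free, then $f_{\bar b}(0)=0=\mathit{lo}(\bar b)$. Otherwise all adjustable atoms are private, and again $f_{\bar b}(0)=\mathit{lo}(\bar b)$. So each coordinate independently attains its whole interval.

For the algorithm, estimate each $f_{\bar b}$ on a grid of spacing $\delta/|\mathcal T|$ by sampling worlds. Hoeffding's inequality makes all estimates accurate within $\delta$, with high probability, after polynomially many samples. To realize a target, take the grid point whose estimate is closest to it. ∎

A *product system* has variables with rational ranges inside $[0,1]$. Each of its constraints requires a product of distinct variables to lie in a rational interval.

**Lemma 8.** *Given a solvable product system, we can find in time polynomial in its size and $1/\delta$ a point within the ranges that violates each constraint by at most $\delta$.*

*Proof.* Let there be $N$ variables, and let $\eta>0$ be small. Replace each range $[\alpha,\beta]$ by $[\max(\alpha,\eta),\max(\beta,\eta)]$, and raise the upper end of each constraint by $\eta$. The new system is solved by raising to $\eta$ all smaller values of an old solution.

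Taking logarithms, and dropping nonpositive lower bounds, gives a linear program. Round its bounds outward to rationals by at most $\eta$, and solve it. Exponentiate to accuracy $\eta$ and move each value to the nearest point of its original range. Every constraint is then violated by $O(N\eta)$, so a suitable $\eta=\Theta(\delta/N)$ suffices. ∎

**Proposition 3.** *$\mathit{MAX}$ is approximable for every tame rule, and $\mathit{MSE}$ is approximable for every nested rule.*

*Proof.* We first reduce the instance and then treat the three kinds of rules.

**Reduction.** Let $F$ be absorbed by $F'$. Set all unknown probabilities of $F$ to 1, which raises $u_F$ to some $u_F^+$. Multiply $u_{F'}$ by $u_F/u_F^+$, reading $0/0$ as 0. This is possible by Lemma 7, because $\mathrm{hv}(F)\subseteq\mathrm{hv}(F')$ and $F'$ is free. No answer changes its probability. So Equation (1) becomes

$$P(\bar a)=c(\bar a)\prod_{F\text{ essential}}u_F(\bar a)\tag{5}$$

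with constants $c(\bar a)$, which we can estimate by sampling. For simple $F$, the values of $u_F$ range independently over intervals.

In case (b) of Definition 4, let $h=\mathrm{hv}(\mathrm{core}(C))$. The atoms of $C$ outside the core are deterministic, and the only existential variables they share with the core lie in $\mathrm{sep}(C)$. For a value $\bar b$ of $\mathrm{hv}(C)$, let $N(\bar b)$ be the set of values $\bar z$ of $\mathrm{sep}(C)$ at which these atoms hold. Different values $\bar z$ involve disjoint uncertain tuples, so

$$u_C(\bar b)=1-\prod_{\bar z\in N(\bar b)}\bigl(1-w(\bar b|_h,\bar z)\bigr).\tag{6}$$

Here $w$ is the probability of the core. By Lemma 7, its values also range independently over intervals.

By (5) and (6), $P(\bar a)$ is 1-Lipschitz in each of polynomially many quantities. Estimating and realizing them with inverse-polynomial accuracy changes either objective by at most $\epsilon/4$. We may therefore treat the constants and intervals as known rationals. Below, $\delta=\Theta(\epsilon)$ is sufficiently small and $1/\delta$ is an integer.

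**Nested Rules.** Let $H_1\subseteq\dots\subseteq H_r$ be the sets of head variables of the essential components. The restrictions of the labeled answers to $H_1,\dots,H_r$ form a forest with $r$ levels and one parameter per node. The error of a label depends only on the parameters along its path.

Restrict each parameter to a grid of spacing $\delta$ in its interval, which costs $O(r\delta)$. Once the values on a path are fixed, the subtrees below it are independent. So we try every grid value at a node and recurse into its children, combining errors by summation for $\mathit{MSE}$ and by the maximum for $\mathit{MAX}$. Since $r\le m$ is constant, this takes polynomial time.

**Tame Rules of Type (a).** For each multiple $\theta$ of $\delta$ in $[0,1]$, the conditions $|P(\bar a)-l|\le\theta$ form a product system, with constants treated as variables with one-point ranges. We apply Lemma 8 to each system and keep the best result.

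**Tame Rules of Type (b).** Again we try all $\theta$ and keep the best result. Suppose that $\mathit{MAX}\le\theta$ is attainable. Call an essential component $F\ne C$ *lower* if $\mathrm{hv}(F)\subseteq h$, and *upper* otherwise. Let $g$ be the product of the $r$ lower factors, and put $y(\bar b)=g(\bar b)u_C(\bar b)$. Then

$$P(\bar a)=c(\bar a)\,y(\bar b)\prod_{F\text{ upper}}u_F(\bar a),\qquad \bar b=\bar a|_{\mathrm{hv}(C)}.$$

Each upper parameter belongs to only one $\bar b$, since $\mathrm{hv}(F)\supseteq\mathrm{hv}(C)$. Let $I_\theta(\bar b)$ be the set of $y\in[0,1]$ for which these parameters can be chosen so that all labels extending $\bar b$ have error at most $\theta$.

This set is an interval. Between two positive values of $y$, interpolate $y$ and all parameters geometrically. If $0\in I_\theta(\bar b)$, then all labels concerned are at most $\theta$, so parameters that work for some $y$ also work for every smaller value.

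For each multiple $y$ of $\delta$ in $[0,1]$, apply Lemma 8 with the error bound $\theta+\delta$. Accept $y$ if the result has error at most $\theta+2\delta$. Both grid neighbors of any point of $I_\theta(\bar b)$ are accepted. So the convex hull $J(\bar b)$ of the accepted values satisfies

$$I_\theta(\bar b)\subseteq J(\bar b)\subseteq I_{\theta+2\delta}(\bar b).$$

The lower components form a chain. Run the recursion for nested rules on their parameters, with the values $\bar d$ of $h$ as leaves. At a leaf, $g$ is fixed. We require that $g\,u_C(\bar b)$ lie within $r\delta$ of $J(\bar b)$ for all labeled $\bar b$ extending $\bar d$. By (6), this is a product system in the variables $1-w(\bar d,\bar z)$, which occur at no other leaf. The leaf succeeds if Lemma 8 meets these requirements within $\delta$.

Rounding the lower parameters of a solution to the grid shows that all leaves can succeed together, and the recursion finds such a choice. Then $y(\bar b)\in I_{\theta+(r+3)\delta}(\bar b)$ for all $\bar b$. A last application of Lemma 8 supplies the upper parameters, with error at most $\theta+(r+4)\delta$. ∎

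**Algorithm Properties.** Randomness is used only to estimate marginals. For hierarchical rules these can be computed exactly [4], and the algorithm becomes deterministic. On consistent instances of any tame rule, it reaches $\mathit{MSE}\le\epsilon^2$.

## 7 Extensions & Applications

### 7.1 Uniform Modes

**Corollary 1.**

1. *If all relations are mixed, then $Q$ is tame exactly if any two atoms that share an existential variable have the same head variables. It is nested exactly if, in addition, the sets $\mathrm{hv}(A)$ of its atoms form a chain.*
2. *If all relations are learned, then $Q$ is tame exactly if, for each component, some atom of $Q$ contains all head variables of that component. It is nested exactly if some atom contains all head variables of $Q$.*

*Proof.* Without deterministic atoms, each essential component equals its core, so type (b) does not occur. In the first setting all components are essential, and the claim restates Definition 4.

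In the second setting, simple means free. So $Q$ is tame exactly if every maximal set $\mathrm{hv}(F)$ belongs to a free component, which is equivalent to the stated condition. The essential components are then the absorbers, whose sets form a chain only if there is just one. ∎

The tameness condition in the second part is the head domination of [9].

### 7.2 Exact Solutions

The class $\exists\mathbb R\supseteq\mathrm{NP}$ consists of the problems that reduce in polynomial time to the existential theory of the reals. The following result strengthens the NP-hardness shown in [6].

**Theorem 2.** *For every wild rule without deterministic relations, deciding consistency is $\exists\mathbb R$-hard. For $Q(X)\leftarrow K^k(X,Z)\land R^l(Z)$, it is $\exists\mathbb R$-complete.*

*Proof.* Such a rule falls under Case 2 of Proposition 2, which represents weighted equations with arbitrary weights in $(0,1]$. Replace every variable by its complement and use the weights 1 and $4/5$. We can then prescribe the value of any product of factors $x$ and $(1+4x)/5$ over distinct variables.

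It is $\exists\mathbb R$-complete to decide whether equations of the forms $\alpha=1$, $\alpha\beta=1$ and $\alpha+\beta=\zeta$ have a solution with all variables in $[1/2,2]$ [1, Theorem 7]. For each variable $\alpha$, introduce $x_\alpha$ and $y_\alpha$ with $x_\alpha y_\alpha=1/4$. Then $\alpha=2x_\alpha$ ranges exactly over $[1/2,2]$, and $y_\alpha=1/(2\alpha)$.

Express $\alpha=1$ and $\alpha\alpha=1$ by $x_\alpha=1/2$. For distinct variables, express $\alpha\beta=1$ by $x_\alpha x_\beta=1/4$. For $\alpha+\beta=\zeta$, use a new variable $r$ and the equations

$$r\,x_\alpha y_\beta=\frac1{16},\qquad \frac{1+4r}{5}\,x_\alpha y_\zeta=\frac1{20}.$$

The first gives $r=\beta/(4\alpha)\in[0,1]$. The second then reads $(\alpha+\beta)/\zeta=1$.

For the displayed rule, each label is an explicit polynomial equation of polynomial size, which gives membership. ∎

### 7.3 Negation

**Corollary 2.** *Theorem 1 extends to rules with negated atoms over deterministic, known or mixed relations, provided every variable occurs in a positive atom. The class of such a rule is found by ignoring the negations.*

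*Proof.* Complement each negated relation over the active domain, replacing $p(t)$ by $1-p(t)$ and treating absent tuples as having probability 0. This takes polynomial time and preserves the three modes and the probabilities of all answers. It translates instances in both directions. ∎

## 8 Conclusions

We determined the approximability of learning tuple probabilities for every self-join-free conjunctive query and every assignment of modes to its relations. Safety of a query is neither necessary nor sufficient for efficient learning. The objective also matters: unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the maximum error is approximable for strictly more rules than the mean squared error.

Our classification does not cover self-joins, unions, negated learned atoms, or labels drawn from several rules at once. These cases remain open, as does the question of which tame rules admit a running time polynomial in $\log(1/\epsilon)$.
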